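# Rising Thresholds: An Elementary Proof of the Sampling Guarantee for Diverse TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diverse Traveling Salesman Problem (D-TSP) asks for $k$ near-optimal tours whose smallest pairwise Jaccard distance is as large as possible. Lo, Wang, Chen and Yang proved that if two sampled tours are closer than $\rho$ with probability at most $1/(4k)$, then greedy selection from $4k$ samples achieves distance $\rho/2$, except with probability $e^{-k/2}$. Their proof uses the Caro–Wei bound, Jensen's inequality, McDiarmid's inequality and the triangle inequality for the Jaccard distance. We give a short, self-contained proof that needs none of the four. We scan the samples once, under a rule that keeps each with probability exactly $1/2$ and never keeps two close tours. The theorem then reduces to getting $k$ heads in $4k$ coin tosses. The same argument handles every collision rate below $1/(k-1)$, with a failure probability that decays at the optimal exponential rate.

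**Keywords:** traveling salesman problem, solution diversity, dispersion, sequential selection

## 1 Introduction

Many applications of combinatorial optimization call for several good solutions that differ from one another. A practical way to obtain them is to sample a pool of good solutions and then select a well-spread subset. The basic question about this scheme is how large the pool must be.

Lo et al. [2026] answer it for D-TSP in terms of the *collision rate* $p_\mu(\rho)$, the probability that two independent draws from the sampler $\mu$ are at distance less than $\rho$. Their main guarantee (their Theorem 6.5) states that $4k$ draws suffice when $p_\mu(\rho)\le 1/(4k)$. They prove it by bounding the expected independence number of a random conflict graph, and then showing that this number is concentrated.

In this work we replace both steps by a direct construction of the separated tours.

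**Contributions.**

- **An elementary proof of the linear-sample guarantee** (Theorem 4.3). The proof consists of a pigeonhole argument, a coin-tossing argument and one use of the binomial theorem. It invokes no outside result, and it slightly improves both the distance and the failure probability.
- **The full range of collision rates** (Proposition 4.4). Changing two constants in the proof gives a bound for every pool size and every rate below $1/(k-1)$. In particular, for any fixed $\beta>1$, a rate of $1/(\beta k)$ requires only $O(k+\ln(1/\delta))$ draws for confidence $1-\delta$.
- **The companion theorems** (Section 5). For completeness we also derive the other end-to-end guarantee of Lo et al., and we prove their lower bound on a simpler instance.

## 2 Related Work

**Sampling guarantees for diverse solutions.** The only earlier proof of the theorem that we know is that of Lo et al. [2026]. Its expectation step applies Jensen's inequality to the bound of Caro [1979] and Wei [1981]. Its concentration step is the bounded-difference inequality [McDiarmid 1989], a martingale estimate. The first step could be shortened by deleting one tour from each colliding pair, but the second would still be needed. Our proof removes it.

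**Greedy dispersion.** The factor-two analysis of farthest-first selection is classical [Gonzalez 1985; Ravi et al. 1994]. Lo et al. observed that on tours it can also be run in the Hamming metric. Lemma 4.1 combines these two ideas and is not new. Using the Hamming metric alone spares us from proving that the Jaccard distance is a metric.

**Sequential selection.** Keeping each point that is far from those already kept goes back to Gilbert [1952]. This works directly when every ball has small mass, as in the treatment of vertex-transitive basis-exchange graphs by Goswami et al. [2026]. Comparing such a scan with a binomial variable is also standard; see Pokhachevskiy and Raigorodskii [2026] for a recent use.

Here only the *average* mass of a ball is small. We therefore prefer points with light balls, as the minimum-degree greedy algorithm does [Wei 1981]. Acceptance windows and thresholds that move as items are accepted appear in Samuels and Steele [1981] and Coffman et al. [1987]. The step we have not found in earlier work is the choice of equally spaced quantiles in Lemma 4.2, under which the rise of the threshold pays for the mass that the kept points exclude.

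## 3 Problem Definition

We follow the notation of Lo et al. [2026].

### 3.1 Tours and distance

A tour $\pi$ on $n$ cities is a Hamiltonian cycle, with edge set $E_\pi$ and cost $C(\pi)$. The optimal cost is $C^*$. For a tolerance $c\ge1$, the feasible region is $\Omega_c=\{\pi: C(\pi)\le cC^*\}$, and $N_c=|\Omega_c|$.

Let $h(\pi,\pi')=|E_\pi\setminus E_{\pi'}|$. All tours have $n$ edges, so $h$ is half the Hamming distance between the edge sets, and hence a metric. The Jaccard distance is a strictly increasing function of it:

$$
d(\pi,\pi')=1-\frac{|E_\pi\cap E_{\pi'}|}{|E_\pi\cup E_{\pi'}|}=\varphi\bigl(h(\pi,\pi')\bigr),
\qquad \varphi(x)=\frac{2x}{n+x}.
$$

### 3.2 The Diverse TSP

Fix $k\ge2$. For a set $\Pi$ of tours, let $D(\Pi)$ be the smallest distance $d$ between two of its members, and let $J(\Pi)=1-D(\Pi)$. D-TSP asks for a $k$-subset of $\Omega_c$ that maximizes $D$. The maximum is written $D_k^*(\Omega_c)$.

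A sampler is a distribution $\mu$ on $\Omega_c$, and the pool $\mathcal P_M$ consists of $M$ independent draws from it. Given $\rho>0$, two tours *collide* if their distance is less than $\rho$. In particular, every tour collides with itself. The collision rate is

$$
p_\mu(\rho)=\Pr[d(X,Y)<\rho],\qquad X,Y\sim\mu\ \text{independent}.
$$

## 4 Sampling and Selection

The *greedy rule* starts from any tour of the pool. It repeatedly adds a tour of the pool whose distance to the nearest selected tour is largest, and it returns the set $\Pi$ of the first $k$ tours selected. The start and the tie-breaking are arbitrary and may depend on the whole pool.

### 4.1 What selection needs

**Lemma 4.1 (Selection).** *If the pool contains $k$ tours at pairwise distance at least $\rho>0$, then*

$$
D(\Pi)\ \ge\ \frac{2\rho}{4-\rho}\ \ge\ \frac\rho2 .
$$

*Proof.* Let $m$ be the smallest value of $h$ between two of these $k$ tours, so that $\varphi(m)\ge\rho$. By the triangle inequality, a selected tour is at $h$-distance less than $m/2$ from at most one of them. While fewer than $k$ tours are selected, one of the $k$ is therefore at $h$-distance at least $m/2$ from every selected tour. Since $\varphi$ is increasing, the same holds for the next greedy choice. Hence

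$$
D(\Pi)\ \ge\ \varphi(m/2)=\frac{2\varphi(m)}{4-\varphi(m)}\ \ge\ \frac{2\rho}{4-\rho}. \qquad\square
$$

### 4.2 Rising thresholds

List the tours of $\Omega_c$ in nondecreasing order of their probability of colliding with a draw from $\mu$. In this order, cut $(0,1]$ into consecutive intervals of lengths $\mu(\pi)$. A draw from $\mu$ is then a uniform point of $(0,1]$, and we say that two points collide when their tours do. Let $f(u)$ be the length of the set of points that collide with $u$. By construction,

$$
f\ \text{is nondecreasing},\qquad \int_0^1 f(u)\,du=p_\mu(\rho).
$$

Keeping a point $u$ excludes a set of length $f(u)$ from later use. We therefore start by accepting only points in the left half, and we open one more slice of the right half after each acceptance.

**Lemma 4.2 (Fair coins).** *If $p_\mu(\rho)\le 1/(4k)$, then $\mathcal P_M$ contains $k$ tours at pairwise distance at least $\rho$, except with probability at most $2^{-M}\sum_{j<k}\binom Mj$.*

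*Proof.* Put $s=1/(2k)$ and $t_j=\frac12+js$ for $0\le j\le k$. Since $f\ge f(t_i)$ on $(t_i,t_{i+1}]$,

$$
s\sum_{i=0}^{k-1}f(t_i)\ \le\ \int_0^1 f\ \le\ \frac1{4k}=ks^2 .
$$

The numbers $f(t_0)\le\dots\le f(t_{k-1})$ thus have average at most $s$, and so do the first $j$ of them:

$$
f(t_0)+\dots+f(t_{j-1})\ \le\ js. \tag{1}
$$

Scan the draws in order, stopping once $k$ are kept. When $j<k$ points have been kept, call a point *available* if it lies in $(0,t_j]$ and collides with none of them. We only ever keep available points, so the $j$ kept points are at most $t_0,\dots,t_{j-1}$ respectively. By Equation 1 and the monotonicity of $f$, they exclude a total length of at most $js$. The available set therefore has length at least

$$
t_j-js=\tfrac12 .
$$

Keep the next draw if it falls in the leftmost part of the available set that has length exactly $\frac12$.

No two kept points collide, and each scanned draw is kept with probability $\frac12$ whatever the earlier draws were. For any $I\subseteq\{1,\dots,M\}$ with $|I|<k$, the probability that exactly the draws in $I$ are kept is therefore $2^{-M}$. Summing over $I$ gives the claim. $\square$

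The scan serves only to show that the separated tours are present. The algorithm never needs to know $f$.

### 4.3 The end-to-end guarantee

**Theorem 4.3 (End-to-end guarantee).** *Let $\rho>0$, suppose that $p_\mu(\rho)\le1/(4k)$, and draw $M=4k$ tours. With probability at least $1-(16/27)^k$, the greedy rule returns $k$ tours with*

$$
D(\Pi)\ \ge\ \frac{2\rho}{4-\rho}\ \ge\ \frac\rho2 .
$$

*In particular, this holds with probability at least $1-\delta$ whenever $\ln(1/\delta)\le k/2$.*

*Proof.* By Lemmas 4.1 and 4.2, the failure probability is at most

$$
2^{-4k}\sum_{j<k}\binom{4k}{j}\ \le\ 2^{-4k}\sum_{j=0}^{4k}\binom{4k}{j}3^{k-j}
=3^k\Bigl(\frac23\Bigr)^{4k}=\Bigl(\frac{16}{27}\Bigr)^k .
$$

This is less than $e^{-k/2}$, because $(27/16)^2>2.8>e$. $\square$

This contains Theorem 6.5 of Lo et al. Their additional hypothesis $\rho\le D^*_{4k}(\Omega_c)$ is not needed.

### 4.4 Other collision rates

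The argument works equally well with a biased coin.

**Proposition 4.4 (Biased coins).** *Let $\gamma\in(0,1)$ and suppose that $(k-1)\,p_\mu(\rho)\le\gamma^2$. Then $\mathcal P_M$ contains $k$ tours at pairwise distance at least $\rho$, and so $D(\Pi)\ge 2\rho/(4-\rho)$, except with probability at most*

$$
\sum_{j<k}\binom Mj(1-\gamma)^j\gamma^{M-j}. \tag{2}
$$

*For any $\delta\in(0,1)$, this is at most $\delta$ once $M\ge 2\bigl(k\ln2+\ln(1/\delta)\bigr)/(1-\gamma)$.*

*Proof.* In the proof of Lemma 4.2, take $s=\gamma/(k-1)$ and $t_j=1-\gamma+js$ for $0\le j\le k-1$. Then

$$
s\sum_{i=0}^{k-2}f(t_i)\le p_\mu(\rho)\le(k-1)s^2 .
$$

This gives Equation 1 for $j\le k-1$, which are the only values the scan uses. The available set now has length at least $t_j-js=1-\gamma$, so we can keep each draw with probability exactly $1-\gamma$. This proves the bound in Equation 2. Multiplying its $j$th term by $2^{k-j}$ and summing over all $j$ bounds it in turn by $2^k\bigl(\frac{1+\gamma}2\bigr)^M\le 2^ke^{-(1-\gamma)M/2}$. $\square$

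For a collision rate of at most $1/(\beta k)$ with $\beta>1$, take $\gamma=\beta^{-1/2}$. The high-probability guarantee thus holds for every $\beta>1$ and every $\delta$.

**Remark 4.5 (Sharpness).** The range $p_\mu(\rho)<1/(k-1)$, which is the threshold of Motzkin and Straus [1965], cannot be enlarged. Take $c$ so large that all tours are feasible, and take $\rho=1/n$, so that only equal tours collide. The uniform distribution on $k-1$ tours has collision rate $1/(k-1)$ and never produces $k$ distinct tours.

The decay rate is also optimal. For fixed $k$ and $\gamma$, Equation 2 is $\gamma^M$ times a polynomial in $M$. Given $0<\lambda<\gamma$, spread mass $\lambda$ evenly over $k-1$ tours and the rest evenly over $N$ other tours. The collision rate is $\lambda^2/(k-1)+(1-\lambda)^2/N$, which is at most $\gamma^2/(k-1)$ when $n$ and $N$ are large. With probability $\lambda^M$, all draws fall on the first $k-1$ tours. Hence no smaller base can replace $\gamma$.

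## 5 Hitting an Optimal Set

Lo et al. also analyze the stronger requirement that the pool contain a fixed optimal set $\Pi^*$. Write

$$
q=\min_{\pi\in\Pi^*}\mu(\pi),\qquad
\Delta(\mu)=\Bigl(N_c\min_{\pi\in\Omega_c}\mu(\pi)\Bigr)^{-1},\qquad
J^*=1-D_k^*(\Omega_c).
$$

Their Theorem 4.7 follows from their union bound and a single application of Lemma 4.1.

**Theorem 5.1 (Guarantee from an optimal set).** *Let $\delta\in(0,1)$. If $M\ge\ln(k/\delta)/q$, then with probability at least $1-\delta$,*

$$
D(\Pi)\ge\tfrac12D_k^*(\Omega_c)\qquad\text{and}\qquad J(\Pi)\le\frac{1+3J^*}{3+J^*}.
$$

*In particular, $M\ge\Delta(\mu)N_c\ln(k/\delta)$ suffices, where $\Delta(\mu)=1$ for the uniform sampler.*

*Proof.* The pool misses some tour of $\Pi^*$ with probability at most $k(1-q)^M\le ke^{-qM}\le\delta$. Otherwise Lemma 4.1 applies with $\rho=1-J^*$. It gives the first bound, and also

$$
J(\Pi)\le1-\frac{2(1-J^*)}{3+J^*}=\frac{1+3J^*}{3+J^*}.
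$$

The last claim holds because $1/q\le\Delta(\mu)N_c$. $\square$

Their Theorem 4.6 shows that the factor $\Delta(\mu)$ is necessary.

**Theorem 5.2 (Lower bound).** *For every $g\ge3$ there are a Euclidean instance on $4g$ cities and a tolerance $c$ with $N_c=g+1$ such that, for $k=g$, the following hold.*

1. *The optimal set is unique, and every other set of $g$ feasible tours has value $\frac{g+1}{2g+1}D_g^*(\Omega_c)$.*
2. *Under the uniform sampler, $M\ge(g+1)\ln(g/\delta)$ draws contain the optimal set with probability at least $1-\delta$.*
3. *If $\mu$ attains its smallest mass at a tour of cost $cC^*$, then $M\le(g+1)\Delta(\mu)/2$ draws contain the optimal set with probability less than $1/2$.*

Appendix A gives the proof. It retains the idea of Lo et al. of placing $g$ independent two-way choices on a ring, but it replaces each of their four-city cells by a pair of nearby cities.

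## 6 Conclusion

We have reduced the linear-sample guarantee for D-TSP to coin tossing. Once tours are sorted by their collision probability, a threshold that rises in equal steps keeps half of the sampler's mass available until $k$ separated tours have been found. This replaces both the expectation step and the concentration step of the earlier proof. The scan uses no geometric property of tours, so it applies to any finite solution space with a symmetric, reflexive collision relation.

## A The lower-bound instance

**Construction.** Take a regular $3g$-gon with side length $1$. Replace every third vertex by two *twin* cities, placed at distance $\varepsilon$ on either side of it along the tangent to the circumscribed circle. This gives $n=4g$ cities. For $B\subseteq\{1,\dots,g\}$, let $\pi_B$ be the tour that follows the polygon, visiting the twin pairs indexed by $B$ in reversed order and the other pairs in their natural order.

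**Structure.** At $\varepsilon=0$, any tour moves between distinct polygon vertices at least $3g$ times, and each such move costs at least $1$. The total cost equals $3g$ exactly when there are $3g$ moves and each follows a side, that is, exactly for the tours $\pi_B$. There are finitely many tours and their costs are continuous in $\varepsilon$. We can therefore fix $\varepsilon>0$ so that every $\pi_B$ is strictly cheaper than every tour not of this form.

Reversing a pair changes a path $u,x,y,v$ into $u,y,x,v$. This replaces two edges and adds $\eta=2(\|u-y\|-\|u-x\|)>0$ to the cost. By symmetry $\eta$ is the same for all pairs, and different pairs involve different edges. Hence

$$
C(\pi_B)=C^*+\eta|B|,\qquad h(\pi_B,\pi_{B'})=2\,|B\triangle B'| .
$$

**Proof of Theorem 5.2.** Set $c=1+\eta/C^*$. Then $\Omega_c$ consists of $\pi_\emptyset$ and the $g$ tours $\pi_{\{j\}}$, and the latter cost exactly $cC^*$. These $g$ tours are at distance $\varphi(4)=2/(g+1)$ from one another and at distance $\varphi(2)=2/(2g+1)$ from $\pi_\emptyset$. This proves the first claim.

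The second claim is the union bound $g\,e^{-M/(g+1)}\le\delta$.

For the third claim, some tour of the optimal set has mass $q=1/\bigl((g+1)\Delta(\mu)\bigr)$. If $q=0$ or $M\le1$, the pool contains the optimal set with probability $0$. Otherwise that tour is drawn with probability $1-(1-q)^M<Mq\le\frac12$. $\square$
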